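# A Short Proof of Asymptotic Normality for the Meta-Analytic Estimator of Surrogate Resilience

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a trial is judged on a surrogate marker, a treatment can improve the marker and still worsen the primary outcome. Hsiao and Parast (2026) estimate the probability of this "surrogate paradox" by fitting a Gaussian process model to $K$ completed studies. Their main theorem states that the estimator is consistent and asymptotically normal. We give a short, self-contained proof based on two facts: the log-likelihood is quadratic in the outcomes, and the variance of the treatment effect is quadratic in the surrogate distribution. The ordinary law of large numbers and central limit theorem then suffice. No uniform law of large numbers, M-estimation theorem, empirical process theory or matrix perturbation bound is used. The proof also gives the limiting variance explicitly, including a contribution missing from the original formula.

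**Keywords:** asymptotic normality, Gaussian process, maximum likelihood, meta-analysis, surrogate paradox

## 1 Introduction

Clinical trials often measure a surrogate marker because the outcome that matters is too slow or too expensive to observe. The danger is the surrogate paradox, in which the marker improves while patients are harmed (Chen et al., 2007; VanderWeele, 2013). A trial that records only the marker cannot reveal this, so the risk has to be inferred from earlier trials.

Elliott et al. (2015) quantified the risk using jointly normal trial-level effects. Hsiao et al. (2025) instead treated the conditional mean of the outcome given the surrogate as a random function, and called the resulting probability of harm the resilience probability. With only one earlier study, they had to fix the variance parameters. Hsiao and Parast (2026) estimate these parameters from $K$ studies, and their Theorem 1 gives consistency and asymptotic normality of the resulting estimator.

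Theirs is the only proof of that theorem known to us. It bounds the log-likelihood term by term, using Jacobi's formula, a trace inequality and a perturbation identity for inverses. It then invokes a uniform law of large numbers, M-estimation theory and empirical process theory. Asymptotic normality of the fitted parameters is taken from standard theory, and the target is treated as an unspecified differentiable functional.

*How much of this machinery does the theorem need?* We show that two observations replace it. First, each study's log-likelihood is a quadratic polynomial in the outcomes, with smooth coefficients. This gives one inequality that serves for both consistency and the central limit theorem for the score. Second, the resilience probability is a function of two numbers, one linear and one quadratic in the surrogate distributions. Expanding the square leaves a nonnegative remainder, which is controlled by its mean alone. The calculation also shows that the original variance formula needs a correction (Section 3.2).

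The individual devices are classical. The covering argument is due to Wald (1949) and the expansion of the score to Cramér (1946). For observations that are not identically distributed, see Hoadley (1971) and, for covariance models, Lee and Shi (1998). Bachoc (2020, Lemma 3) obtains a similar quadratic bound for a Gaussian process likelihood by matrix differentiation. The normal form of the treatment effect appears in Hsiao et al. (2025, Appendix A). The quadratic expansion is that of von Mises (1947), and the mean of its remainder is familiar from kernel embeddings (Chewi et al., 2024, Theorem 2.22). Conditioning on an independent sample is the usual sample-splitting argument (e.g., Chernozhukov et al., 2018). Our contribution is the reduction of the theorem to these elementary steps, each carried out below, and the explicit variance.

## 2 Methods

### 2.1 Notation and Meta-Analytic Setting

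We work in the setting of Hsiao and Parast (2026). The arms are $g=0$ (control) and $g=1$ (treatment). Arm $g$ of completed study $k\le K$ supplies a surrogate vector $S_{kg}$, which may be fixed or random, and an outcome vector $Y_{kg}$.

Study $K+1$ is independent of the completed studies and supplies surrogates only. Its arm $g$ has $N_g$ observations, with distribution $F_g$ and empirical distribution $\widehat F_g$. Put
$$n_s=\frac{N_0N_1}{N_0+N_1}.$$
All limits are taken as $K,N_0,N_1\to\infty$.

### 2.2 Functional Class-Based Method

#### 2.2.1 Functional Class

In each study and arm, the conditional mean of the outcome given the surrogate is an independent draw $f_{kg}$ of a measurable Gaussian process. The process has mean $\beta_g'B(s)$, for a known basis $B$, and kernel $C(s,t;\phi_g)$. Outcomes are observed with independent $N(0,v_g^2)$ errors, where $v_g^2>0$.

We write $\phi=(\sigma^2,\theta,v^2)$ and $\Gamma=(\beta,\phi)$. If the error variance is known, its coordinate is omitted. Stars mark true values, and $m_g(s)=\beta_g^{*\prime}B(s)$. Hsiao and Parast implement the method with the radial basis function (RBF) kernel
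$$C(s,t;\phi)=\sigma^2\exp\{-(s-t)^2/(2\theta^2)\},$$
but the proof does not depend on that choice.

#### 2.2.2 Parametrization and Estimation

Fix an arm and suppress $g$. Given $S_k$, the vector $Y_k$ is normal with mean $B(S_k)\beta$ and covariance $V_k(\phi)=C(S_k,S_k;\phi)+v^2I$. Up to a constant, its log-likelihood is
$$\ell_k(\Gamma)=-\tfrac12\log|V_k(\phi)|-\tfrac12\{Y_k-B(S_k)\beta\}'V_k(\phi)^{-1}\{Y_k-B(S_k)\beta\}.$$
The estimator $\widehat\Gamma$ is any measurable maximizer of $M_K=K^{-1}\sum_{k\le K}\ell_k$ over the parameter space $\Theta$.

#### 2.2.3 Resilience Probability

The target is
$$p_0=P(\Delta_{K+1}<0),\qquad \Delta_{K+1}=\int f_{K+1,1}\,dF_1-\int f_{K+1,0}\,dF_0 .$$
To estimate it, one simulates outcomes from the fitted model at the surrogates observed in Study $K+1$ and takes the difference of the two arm means. The estimator $\widehat p$ is the fraction of $J$ independent simulations in which this difference is negative.

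## 3 Properties and Inference

### 3.1 Asymptotic Properties

We restate the five assumptions of Hsiao and Parast with their numbering. They list the conditions in 4(v) by name only, so we write them out.

**Assumption 1 (Independent Studies).** The completed studies are independent, as are their arms, and their sizes are bounded.

**Assumption 2 (IID, Study $K+1$).** The arms of the new study are independent i.i.d. samples from $F_0$ and $F_1$, and $N_0/(N_0+N_1)\to r\in(0,1)$.

**Assumption 3 (Functional Class and Basis).** The model of Section 2.2.1 holds, with a fixed number of bounded continuous basis functions.

**Assumption 4 (Parameter and Identifiability Regularity).** In each arm, (i) $\Theta$ is compact, with $\Gamma^*$ in its interior; (ii) $B(S_k)$ has full column rank; (iii) $E\|Y_k\|^2<\infty$ and $\|B(S_k)\|\le B^*$; (iv) $n_s/K\to\kappa\in[0,\infty)$; and (v) the likelihood satisfies the standard regularity conditions:

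- *Identifiability.* For each $\Gamma\ne\Gamma^*$, $\limsup_K E\{M_K(\Gamma)-M_K(\Gamma^*)\}<0$.
- *Smoothness.* The $\ell_k$ are twice continuously differentiable on a fixed ball about $\Gamma^*$, the Hessians $\nabla^2\ell_k(\Gamma^*)$ are uniformly integrable, and $\sup_kE\,\omega_k(\eta)\to0$ as $\eta\downarrow0$, where
$$\omega_k(\eta)=\sup_{\|\Gamma-\Gamma^*\|\le\eta}\|\nabla^2\ell_k(\Gamma)-\nabla^2\ell_k(\Gamma^*)\|.$$
- *Nonsingular information.* $K^{-1}\sum_{k\le K}\operatorname{Var}\{\nabla\ell_k(\Gamma^*)\}$ converges to a nonsingular matrix $\mathcal I$.

**Assumption 5 (Covariance Regularity).** For the completed studies, $V_k(\phi)$ has eigenvalues in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ and is Lipschitz and continuously differentiable in $\phi$. For the new study we need only the entrywise form: $C(s,t;\phi)$ is bounded, and is Lipschitz and differentiable in $\phi$. The constants do not depend on the study or on the surrogate values.

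For identically distributed studies, the identifiability condition says that $E\ell_1$ has a unique maximizer, as the original proof supposes. The smoothness condition then follows, by dominated convergence, from the usual requirement of a continuous Hessian with an integrable envelope. For the RBF kernel it holds automatically, whether or not the studies are identically distributed (Appendix B).

Define
$$\delta=\int m_1\,dF_1-\int m_0\,dF_0,\qquad \tau^2=\sum_{g=0}^1\iint C(s,t;\phi_g^*)\,dF_g(s)\,dF_g(t).$$
The original proof adopts two conventions: it ignores simulation error, in effect taking $J=\infty$, and it takes $p_0$ to be a differentiable functional. We use them in the explicit form
$$n_s/J\to0,\qquad (\delta,\tau^2)\ne(0,0).\tag{1}$$
The second condition is automatic for the RBF kernel, which is positive. Appendix B shows that neither can be dropped.

**Theorem 1 (Asymptotic Properties of $\widehat p$).** *Under Assumptions 1–5, with the conventions (1), $\widehat p\to p_0$ in probability and*
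$$\sqrt{n_s}\,(\widehat p-p_0)\xrightarrow{d}N(0,\sigma_P^2),$$
*where*
$$\sigma_P^2=\kappa\sum_{g=0}^1D_g\mathcal I_g^{-1}D_g'+(1-r)\operatorname{Var}_{F_0}(\xi_0)+r\operatorname{Var}_{F_1}(\xi_1).\tag{2}$$
*Here $D_g$ is the row gradient of $p_0$ with respect to $\Gamma_g$ at the truth and, with $\varphi$ the standard normal density,*
$$\xi_g(s)=\varphi(\delta/\tau)\left\{\frac{1-2g}{\tau}\,m_g(s)+\frac{\delta}{\tau^3}\int C(s,t;\phi_g^*)\,dF_g(t)\right\}.\tag{3}$$
*If $\tau=0$, then $D_g=0$ and we set $\xi_g=0$.*

Appendix A contains the whole proof. Step 1 writes the target and its estimator as normal probabilities, Step 2 treats the fitted parameters, and Step 3 expands a square.

### 3.2 Uncertainty Quantification of $\widehat p$

Hsiao and Parast write the limiting variance as
$$\kappa D_\Gamma\Sigma_\Gamma D_\Gamma'+D_{\mathbf u}\Upsilon D_{\mathbf u}'.\tag{4}$$
In (4), $\mathbf u$ lists the basis integrals $\int B\,dF_g$. The matrices $\Sigma_\Gamma$ and $\Upsilon$ are the asymptotic covariances of the fitted parameters and of the empirical version of $\mathbf u$, and $D_\Gamma$ and $D_{\mathbf u}$ are the corresponding gradients of $p_0$.

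The first terms of (2) and (4) agree. The second term of (4) presupposes that $p_0$ depends on $F_0$ and $F_1$ only through $\mathbf u$. Whenever that is so, (2) equals (4). In general, however, $p_0$ also depends on the two kernel integrals in $\tau^2$, and these produce the second term of (3). Once they are appended to $\mathbf u$, (4) equals (2) in all cases. Appendix B verifies these statements and gives an example in which (4) is wrong without this correction.

## 4 Discussion

The theorem of Hsiao and Parast follows from the ordinary law of large numbers and central limit theorem once the Gaussian structure of the model is used. That structure also makes simulation unnecessary, since (A.1) below gives the $J=\infty$ estimator in closed form. Our correction concerns only the analytic variance formula. Neither of their bootstrap procedures computes the surrogate component from that formula.

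The result has the same limitations as the original. It requires a correctly specified model, a fixed basis and completed studies of bounded size, and it does not measure the accuracy of the normal approximation when $K$ is small.

## Appendix A

*Proof of Theorem 1.* We use two limit theorems for independent random vectors $X_k$.

- **LLN.** If the $X_k$ are uniformly integrable, then $K^{-1}\sum_{k\le K}(X_k-EX_k)\to0$ in probability.
- **CLT (Lyapunov).** If $EX_k=0$, $\sup_kE\|X_k\|^3<\infty$ and $K^{-1}\sum_{k\le K}\operatorname{Var}X_k\to\Sigma$, then $K^{-1/2}\sum_{k\le K}X_k\xrightarrow{d}N(0,\Sigma)$.

Throughout, $c$ denotes a finite constant that may change from line to line.

*Step 1: Closed forms.* For $y\ge0$, let $\Psi(x,y)=P\{N(x,y)<0\}$. This function is differentiable except at the origin. Indeed, it equals $\Phi(-x/\sqrt y)$ for $y>0$, and near a point $(x,0)$ with $x\ne0$ it is constant up to $O(y^2)$.

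The integral $\int f_{K+1,g}\,dF_g$ is normal, because it lies in the closed linear span of the variables $f_{K+1,g}(s)$. (By Fubini's theorem, anything orthogonal to all of them is orthogonal to the integral.) Thus $\Delta_{K+1}\sim N(\delta,\tau^2)$. Given the data, each simulated difference is also normal, with mean and variance
$$\widehat\delta=\sum_g(2g-1)\int\widehat\beta_g'B\,d\widehat F_g,\qquad \widehat\tau^2=\sum_g\left\{\iint C(s,t;\widehat\phi_g)\,d\widehat F_g(s)\,d\widehat F_g(t)+\frac{\widehat v_g^2}{N_g}\right\}.$$
Hence
$$p_0=\Psi(\delta,\tau^2),\qquad \widetilde p:=E(\widehat p\mid\text{data})=\Psi(\widehat\delta,\widehat\tau^2).\tag{A.1}$$
Since $J\widehat p$ is conditionally binomial, $n_sE(\widehat p-\widetilde p)^2\le n_s/(4J)\to0$. It therefore suffices to prove the theorem for $\widetilde p$.

*Step 2: Estimation of $\Gamma_g$.* Suppress $g$. The log-density of $N(\mu,V)$ is a quadratic polynomial whose coefficients are smooth functions of $(\mu,V)$. These coefficients are therefore Lipschitz on the compact convex set
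$$\Big\{(\mu,V):\ \|\mu\|\le B^*\max_\Theta\|\beta\|,\quad \lambda_{\min}I\preceq V\preceq\lambda_{\max}I\Big\}.$$
The maps $\Gamma\mapsto(B(S_k)\beta,V_k(\phi))$ take values in this set and are uniformly Lipschitz, and only finitely many dimensions occur. So for all $\Gamma,\bar\Gamma\in\Theta$,
$$|\ell_k(\Gamma)-\ell_k(\bar\Gamma)|\le W_k\|\Gamma-\bar\Gamma\|,\qquad W_k=c\,(1+\|Y_k\|^2).\tag{A.2}$$
Given $S_k$, the vector $Y_k$ is normal with bounded dimension, mean and covariance, so $\sup_kEW_k^3<\infty$.

For consistency, fix $\bar\Gamma\ne\Gamma^*$. By (A.2), every $\Gamma\in\Theta$ within distance $\eta$ of $\bar\Gamma$ satisfies
$$M_K(\Gamma)-M_K(\Gamma^*)\le\frac1K\sum_{k\le K}\{\ell_k(\bar\Gamma)-\ell_k(\Gamma^*)+\eta W_k\}.$$
The right side does not involve $\Gamma$, and its summands are bounded in absolute value by $cW_k$. For small $\eta$, identifiability makes the limit superior of its mean negative. By the LLN it is negative with probability tending to one, and in that event $\widehat\Gamma$ lies outside the $\eta$-ball about $\bar\Gamma$. For any $\epsilon>0$, finitely many such balls cover the compact set $\{\Gamma\in\Theta:\|\Gamma-\Gamma^*\|\ge\epsilon\}$. Hence $\widehat\Gamma\to\Gamma^*$ in probability.

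For normality, note that $\Gamma^*$ is interior. With probability tending to one, therefore,
$$0=\nabla M_K(\widehat\Gamma)=\nabla M_K(\Gamma^*)+H_K(\widehat\Gamma-\Gamma^*),$$
where $H_K$ is the average of $\nabla^2M_K$ over the segment from $\Gamma^*$ to $\widehat\Gamma$. The normal density of $Y_k$ given $S_k$ integrates to one. Differentiating that identity once and twice gives
$$E\nabla\ell_k(\Gamma^*)=0,\qquad E\nabla^2\ell_k(\Gamma^*)=-\operatorname{Var}\{\nabla\ell_k(\Gamma^*)\}.$$
By (A.2), $\|\nabla\ell_k(\Gamma^*)\|\le W_k$, so the CLT gives $\sqrt K\,\nabla M_K(\Gamma^*)\xrightarrow{d}N(0,\mathcal I)$. The LLN gives $\nabla^2M_K(\Gamma^*)\to-\mathcal I$ in probability. On the event $\|\widehat\Gamma-\Gamma^*\|\le\eta$,
$$\|H_K-\nabla^2M_K(\Gamma^*)\|\le K^{-1}\sum_{k\le K}\omega_k(\eta),$$
and the mean of this bound tends to zero with $\eta$, uniformly in $K$. By consistency and Markov's inequality, $H_K\to-\mathcal I$ in probability. Thus
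$$\sqrt K(\widehat\Gamma-\Gamma^*)\xrightarrow{d}N(0,\mathcal I^{-1}).\tag{A.3}$$

*Step 3: Properties of $\widehat p$.* Let $\nu_g=\widehat F_g-F_g$, and define
$$T_g(\Gamma)=\begin{pmatrix}(2g-1)\int\beta'B\,dF_g\\ \iint C(s,t;\phi)\,dF_g(s)\,dF_g(t)\end{pmatrix},\qquad a_g(s;\Gamma)=\begin{pmatrix}(2g-1)\,\beta'B(s)\\ 2\int C(s,t;\phi)\,dF_g(t)\end{pmatrix}.$$
Then $(\delta,\tau^2)'=\sum_gT_g(\Gamma_g^*)$. Substituting $\widehat F_g=F_g+\nu_g$ in Step 1 gives the exact identity
$$\begin{pmatrix}\widehat\delta\\ \widehat\tau^2\end{pmatrix}=\sum_g\left\{T_g(\widehat\Gamma_g)+\int a_g(s;\widehat\Gamma_g)\,d\nu_g(s)+\begin{pmatrix}0\\R_g\end{pmatrix}\right\},\tag{A.4}$$
where
$$R_g=\iint C(s,t;\widehat\phi_g)\,d\nu_g(s)\,d\nu_g(t)+\widehat v_g^2/N_g.$$
Because $C$ is a covariance kernel, $R_g\ge0$.

Condition on the completed studies. Then $\widehat\Gamma_g$ is fixed and $\nu_g$ is an average of $N_g$ independent centered measures, so all cross terms have mean zero. Since $C$ is bounded and $a_g$ is uniformly Lipschitz in $\Gamma$, taking expectations gives
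$$ER_g\le\frac c{N_g},\qquad E\left\|\int\{a_g(s;\widehat\Gamma_g)-a_g(s;\Gamma_g^*)\}\,d\nu_g(s)\right\|^2\le\frac c{N_g}E\|\widehat\Gamma_g-\Gamma_g^*\|^2=o(N_g^{-1}).$$
The last equality holds because $\widehat\Gamma_g$ is bounded and consistent.

By dominated convergence, $T_g$ has a derivative $\dot T_g$ at $\Gamma_g^*$. Using (A.3), $n_s=O(K)$ and $n_s\le N_g$, we reduce (A.4) to
$$\begin{pmatrix}\widehat\delta-\delta\\ \widehat\tau^2-\tau^2\end{pmatrix}=\sum_g\left\{\dot T_g(\widehat\Gamma_g-\Gamma_g^*)+\int a_g(s;\Gamma_g^*)\,d\nu_g(s)\right\}+o_p(n_s^{-1/2}).\tag{A.5}$$
The right side is $O_p(n_s^{-1/2})$.

Let $\dot\Psi$ be the row gradient of $\Psi$ at $(\delta,\tau^2)$. It equals $\varphi(\delta/\tau)\,\big(-1/\tau,\ \delta/(2\tau^3)\big)$ if $\tau>0$, and zero otherwise. Thus $\dot\Psi\,\dot T_g=D_g$ and $\dot\Psi\,a_g(s;\Gamma_g^*)=\xi_g(s)$. By (A.1) and (A.5),
$$\sqrt{n_s}(\widetilde p-p_0)=\sum_g\left\{\sqrt{\frac{n_s}K}\,D_g\sqrt K(\widehat\Gamma_g-\Gamma_g^*)+\sqrt{\frac{n_s}{N_g}}\,\sqrt{N_g}\int\xi_g\,d\nu_g\right\}+o_p(1).$$
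The four terms are independent, and each is asymptotically normal by (A.3) or the CLT. Since $n_s/K\to\kappa$, $n_s/N_0\to1-r$ and $n_s/N_1\to r$, their limiting variances add up to (2). Consistency follows because $n_s\to\infty$. $\square$

## Appendix B

This appendix supports the remarks in Section 3. It is not used in the proof of Theorem 1.

### Smoothness for the RBF Kernel

Put $z=(s-t)^2/(2\theta^2)$. The $j$th derivative of $e^{-z}$ with respect to $\theta$ has the form $\theta^{-j}P_j(z)e^{-z}$ for a polynomial $P_j$. It is therefore bounded uniformly in $s$ and $t$ when $\theta$ is bounded away from zero. Consequently, Assumption 5 holds on any compact parameter space on which $\theta$ and $v^2$ are positive.

By the chain rule, the coefficients of the polynomial in Step 2 have uniformly bounded second and third derivatives in $\Gamma$ near $\Gamma^*$. Hence $\|\nabla^2\ell_k(\Gamma^*)\|\le cW_k$ and, for small $\eta$, $\omega_k(\eta)\le c\eta W_k$. This gives the smoothness condition in Assumption 4(v).

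### Comparison to the Variance in Hsiao and Parast (2026)

By (A.3) and independence of the arms, $\Sigma_\Gamma=\operatorname{diag}(\mathcal I_0^{-1},\mathcal I_1^{-1})$. The first terms of (2) and (4) therefore agree. The matrix $\Upsilon$ has diagonal blocks $(1-r)\operatorname{Var}_{F_0}(B)$ and $r\operatorname{Var}_{F_1}(B)$, and zero off-diagonal blocks.

Suppose that $p_0$ depends on the $F_g$ only through a differentiable function of $\mathbf u$, and let $D_{\mathbf u,g}$ be the block of $D_{\mathbf u}$ for arm $g$. Differentiating $p_0$ along the segment from $F_g$ to the point mass at $s$ gives
$$\xi_g(s)-\int\xi_g\,dF_g=D_{\mathbf u,g}\left\{B(s)-\int B\,dF_g\right\}.$$
Taking variances shows that (2) equals (4).

In general, put $b_g(s)=\int C(s,t;\phi_g^*)\,dF_g(t)$, and append $\iint C(s,t;\phi_g^*)\,dF_g(s)\,dF_g(t)$ to $\mathbf u$ for $g=0,1$. At the true parameters, $p_0$ is a function of this enlarged vector. By the expansion in Step 3, $B$ is replaced by $(B',2b_g)'$ in the blocks of $\Upsilon$. Since $\xi_g=D_{\mathbf u,g}(B',2b_g)'$, formulas (2) and (4) again agree.

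The following example shows that the added coordinates are needed. Take $B\equiv1$ and the RBF kernel, with $\Theta$ a compact box on which $\sigma^2,\theta,v^2>0$. Give each arm of every completed study the surrogate values $(0,1,2)$. With $q=e^{-1/(2\theta^2)}$, the distinct entries of $V_k$ are
$$\sigma^2+v^2,\qquad \sigma^2q,\qquad \sigma^2q^4.$$
These entries and the mean determine $\Gamma$ smoothly. The parameter is therefore identifiable, the information is nonsingular, and the completed studies satisfy all the assumptions.

Now let $\beta_1^*-\beta_0^*=1$, let $F_0=F_1$ be Bernoulli$(1/3)$, and take $N_0=N_1$ and $K=N_0^2$. Then $\kappa=0$ and the basis integrals are constant, so the uncorrected formula (4) gives zero. On the other hand, $\delta=1$ and, at the true parameters of arm $g$,
$$b_g(0)-b_g(1)=\sigma^2(1-q)/3>0.$$
Thus $\xi_g$ is not constant, and the true limiting variance (2) is positive.

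### The Conventions (1)

If $J$ is fixed and $0<p_0<1$, then
$$P(\widehat p=0)=E(1-\widetilde p)^J\to(1-p_0)^J>0,$$
so $\widehat p$ is inconsistent.

If $\delta=\tau=0$, then $p_0=0$. Expansion (A.5) still holds and gives $\widehat\delta=O_p(n_s^{-1/2})$, while $\widehat\tau^2\ge\min_g\widehat v_g^2/n_s$. Hence $\widehat\delta/\widehat\tau=O_p(1)$, and $\widetilde p$ does not tend to zero. The estimator is again inconsistent.
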